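# An Exact Self-exciting Jump Bridge Based on Energy-optimal Control

Claude

*Autonomous unpublished manuscript*

*Abstract*— We construct a bridge for a scalar Ornstein–Uhlenbeck process whose positive jumps arrive at a rate proportional to $\max\{1+px,0\}$. Yoshioka and Yamazaki treated subordinator noise with $p=0$ and proposed an affine approximation for small $p>0$. We solve the unmodified control problem for every $p\ge0$, all end points, and every Lévy measure on $(0,\infty)$ with a finite second moment. For large terminal penalties the optimal process is unique, and it converges, as the penalty grows, to a process that reaches the target almost surely. This bridge uniquely minimizes a renormalized energy. If the jump rate at the target is positive, we determine which pinning exponents in $(0,1)\setminus\{1/2\}$ hold. For subordinator noise, we give a necessary and sufficient condition for the affine approximation to be exact.

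## I. Introduction

### A. Study Background

A stochastic bridge is a process modified so that it ends at a prescribed point. One way to obtain it is to add a drift, minimize the energy of that drift plus a terminal penalty, and send the penalty to infinity. Chen and Georgiou [2] used this method for linear Gaussian systems.

Yoshioka and Yamazaki [1] applied it to an Ornstein–Uhlenbeck (OU) process driven by a subordinator with two moments. Their main result, Proposition 2, is that the limit meets the target almost surely (a.s.). Motivated by streamflow regulation, they also posed the problem for a self-exciting (SE) process with jump rate proportional to $\max\{1+px,0\}$. This problem is not linear-quadratic. They replaced the rate by $1+px$ and tested the resulting affine feedback by simulation. Their Remark 2 leaves open jumps of unbounded variation. Their Remark 3 suggests that the approximation is exact when the process stays above $-1/p$, which they observed numerically for small $p$.

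Later work on related bridges concerns diffusions with explicit singular drifts [3–5]. The terminally constrained problems in [6, 7] have linear dynamics. Schrödinger bridges with jumps [8] minimize entropy and alter the jump law. For SE control, Eyjolfsson and Dahl [9] give maximum principles whose sufficiency part assumes a concave Hamiltonian. Li, Wang and Xi [10] obtain near-optimal feedbacks for bounded costs and an uncontrolled intensity. To our knowledge, no existing result yields the exact SE bridge.

### B. Objective and Contribution

Our objective is to construct that bridge. We allow any $p\ge0$ and any end points, and we require only a finite second moment of the positive jumps. We prove the following.

1. For large penalties the optimal control is unique and is a continuous feedback (**Proposition 1**). The optimal processes converge to a process that meets the target a.s. (**Propositions 2 and 3**). Proposition 3 is the main result and contains Proposition 2 of [1].
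2. An integral condition on the Lévy measure gives a.s. pinning at speed $o((1-t)^\gamma)$, for $\gamma\in(0,1)\setminus\{1/2\}$. It is also necessary if the jump rate at the target is positive (**Proposition 4**).
3. The bridge uniquely minimizes a renormalized energy (**Proposition 5**).
4. For subordinator noise and $p>0$, the affine feedback of [1] generates the exact bridge if and only if the solution of an explicit linear ordinary differential equation (ODE) stays at or above $-1/p$ (**Proposition 6**).

The key observation is that the value function minus an antiderivative of the mean drift is convex, whatever the strength of the self-excitation. The optimal drift is therefore monotone.

Several tools are borrowed. Subtracting an antiderivative of the drift is classical for scalar diffusions. Propagating convexity through a product formula goes back at least to Brascamp and Lieb [11], and convexity preservation for jump processes was studied by Ekström and Tysk [12]. Lemma 1 is the Yamada–Watanabe argument as used by Fu and Li [13]. Truncating the cost before the terminal time, with a quadratic correction, follows Bank and Voß [6]. Proposition 4 parallels the small-time tests for Lévy processes; see [14].

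## II. Self-exciting Control Problem

### A. Controlled Process

Let $\nu$ be a measure on $(0,\infty)$ and put $M_k:=\int z^k\nu(dz)$. We assume $0<M_2<\infty$ and allow $M_1=\infty$. Fix $r>0$, $p,\mu\ge0$ and $x_0,\hat x\in\mathbb R$, and set

$$\lambda(x):=\max\{1+px,0\},\quad b(x):=-rx+\mu\lambda(x),\quad R:=r-p\mu,\quad x_*:=-1/p,$$

with $x_*=-\infty$ if $p=0$. We write $\langle x\rangle:=1+|x|$. Constants $C$ may change from line to line.

On a filtered space satisfying the usual conditions, let $N$ be a Poisson random measure with intensity $\nu(dz)\,dw\,dt$, and let $\tilde N$ be its compensated version. A control $u$ is *admissible* on a time interval if it is progressively measurable and $\mathbb E\int u_s^2ds<\infty$ there. The state solves

$$dX_t=(b(X_t)+u_t)dt+dL^X_t,\qquad dL^X_t:=\int_0^\infty\!\!\int_0^{\lambda(X_{t-})}z\,\tilde N(dz,dw,dt).\tag{1}$$

For $\mu=M_1<\infty$ this is equation (37) of [1]. If also $p=0$, it is their controlled OU process.

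**Lemma 1** *Let $a(t,x)$ be continuous on $[t_0,T]\times\mathbb R$, with $|a|\le C\langle x\rangle$ and $a(t,x)-Cx$ nonincreasing in $x$. For every admissible $u$ and every initial value, $dX=(a(t,X)+u)dt+dL^X$ has a unique strong solution, and $\mathbb E\sup_t X_t^2<\infty$.*

*Moreover, suppose that $dX=\alpha\,dt+dL^X$ and $dY=\beta\,dt+dL^Y$, with square-integrable drifts and the same initial value. Then*

$$\mathbb E|X_t-Y_t|\le\mathbb E\int_{t_0}^t\operatorname{sgn}(X_s-Y_s)(\alpha_s-\beta_s)ds.\tag{2}$$

**Proof**

Take even convex $C^2$ functions $\chi_n$ with $\chi_n(0)=0$, $|\chi_n'|\le1$, $\chi_n'\to\operatorname{sgn}$ and $\chi_n\to|\cdot|$ uniformly, such that $\chi_n''$ is bounded and $\chi_n''(y)\le1/(n|y|)$. The jumps of $X-Y$ point away from zero and have intensity at most $p|X-Y|\nu(dz)$. The jump correction in Itô's formula for $\chi_n(X-Y)$ is therefore at most $pM_2/(2n)$. This proves (2), and uniqueness follows from Gronwall's inequality.

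Linear growth gives the moment bound, also uniformly for the Euler schemes that freeze the state in $a$ and $\lambda$. Apply the same computation to two such schemes. For fixed $n$, the additional freezing errors vanish in mean with the mesh, since $\chi_n''$ is bounded, $\lambda$ is Lipschitz, and $a$ is continuous with linear growth. The schemes are thus Cauchy for $\sup_t\mathbb E|\cdot|$. Their martingale terms converge by Doob's inequality and their drifts by uniform integrability, which gives a solution. □

### B. Penalized Problem

For $F\ge F_0:=1+|R|$, define

$$\Phi_F(t,x):=\inf_u\mathbb E\Big[\frac F2(X_1-\hat x)^2+\frac12\int_t^1u_s^2ds\Big],\qquad X_t=x.\tag{3}$$

We use the notation

$$\varepsilon:=\frac1{F+R},\quad\tau_t:=1-t+\varepsilon,\quad\kappa:=\frac{M_2\lambda(\hat x)}2,\quad\omega(\sigma):=\sigma+\int z\min\{z,\sigma\}\nu(dz).$$

The function $\omega$ is increasing and $\omega(0+)=0$. The next result takes the place of the Riccati equation. Its proof is in the appendix.

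**Proposition 1** *For $F\ge F_0$, both $\Phi_F$ and $\partial_x\Phi_F$ are continuous on $[0,1]\times\mathbb R$. Put $g_F:=\partial_x\Phi_F-b$.*

*(i) The function $g_F$ is nondecreasing in $x$ and, with $C$ independent of $F$,*

$$\Big|g_F(t,x)-\frac{x-\hat x}{\tau_t}\Big|\le C\langle x\rangle.\tag{4}$$

*(ii) For each $T<1$ there is $\Lambda$, independent of $F$, such that for $t\le T$, $x<x'$ and $0<\sigma<1/\Lambda$,*

$$g_F(t,x')-g_F(t,x)\le2(x'-x)/\sigma+\Lambda\omega(\sigma).\tag{5}$$

*(iii) If $X_t=x$ and $u$ is admissible on $[t,t']\subset[0,1]$, then*

$$\mathbb E\Big[\Phi_F(t',X_{t'})+\frac12\int_t^{t'}u_s^2ds\Big]=\Phi_F(t,x)+\frac12\mathbb E\int_t^{t'}\big(u_s+\partial_x\Phi_F(s,X_s)\big)^2ds.\tag{6}$$

*In particular, the unique optimal control is the feedback $-\partial_x\Phi_F$. The optimal process $X^F$ solves $dX=-g_F(t,X)dt+dL^X$.*

## III. Analysis of the Stochastic Bridge

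We first pass to the limit in the value function and then study the paths and their energy.

### A. Convergence of the Value Function

**Lemma 2** *Let $\varepsilon\in[0,1]$ and $t<1$. Suppose that $X_t=x$ and*

$$dX_s=\Big(-\frac{X_s-\hat x}{\tau_s}+e_s+v_s\Big)ds+dL^X_s,$$

*where $|e_s|\le C\langle X_s\rangle$ and $D_s:=\mathbb E\int_t^sv^2<\infty$ for $s<1$. Then $V_s:=\mathbb E(X_s-\hat x)^2$ satisfies*

$$V_s\le C\tau_s(1+D_s),\qquad\text{and}\qquad V_s=2\kappa\tau_s+O(\tau_s^{3/2})\ \text{ if }v=0.\tag{7}$$

*The constants are uniform in $\varepsilon$ and locally uniform in $(t,x)\in[0,1)\times\mathbb R$.*

**Proof**

Itô's formula gives

$$V'=-2V/\tau+2\mathbb E[(X-\hat x)(e+v)]+M_2\mathbb E\lambda(X).$$

Since $2yv\le y^2/(2\tau)+2\tau v^2$, we obtain

$$(\tau^{-3/2}V)'\le C\tau^{-3/2}(1+V)+2\tau^{-1/2}\mathbb Ev^2.$$

Gronwall's inequality yields the first bound. If $v=0$, inserting that bound in the equation for $V'$ gives $(\tau^{-2}V)'=2\kappa\tau^{-2}+O(\tau^{-3/2})$. Integration yields the second. □

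**Proposition 2** *There is a function $\Phi$ such that, locally uniformly on $[0,1)\times\mathbb R$ as $F\to\infty$,*

$$\Phi_F=\kappa\log F+\Phi+O(F^{-1/2}),\qquad g_F\to g:=\partial_x\Phi-b.\tag{8}$$

*Both $\Phi$ and $g$ are continuous. Parts (i)–(iii) of Proposition 1 hold for them on $[0,1)$ with $\varepsilon=0$.*

**Proof**

By (3), $F\mapsto\Phi_F(t,x)$ is concave, with supergradient $\frac12\mathbb E(X^F_1-\hat x)^2$. By (4) and (7), this supergradient equals $\kappa/F+O(F^{-3/2})$. Integrating in $F$ proves the expansion.

Let $H(x):=\int_0^xb$. Then $\Phi-H$ is a locally uniform limit of continuous functions that are convex in $x$. It inherits (5) at its points of differentiability. Any jump of its $x$-derivative is therefore at most $\Lambda\omega(\sigma)$ for every small $\sigma$, so there is none.

When convex functions converge to a differentiable function, their derivatives converge locally uniformly. This gives the continuity of $g$ and the convergence of $g_F$. Finally, (4) allows dominated convergence in (6) for $t'<1$. □

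### B. Pathwise Convergence

From now on, processes start from $x_0$ at time $0$ unless stated otherwise. By Lemma 1, the equation

$$dX^*_t=-g(t,X^*_t)dt+dL^{X^*}_t,\qquad0\le t<1,\tag{9}$$

has a unique strong solution. We call it the *exact SE bridge*. Its control is $u^*_t:=-\partial_x\Phi(t,X^*_t)$.

**Proposition 3** *Let $r>0$, $p,\mu\ge0$, $x_0,\hat x\in\mathbb R$ and $0<M_2<\infty$. Then*

$$\lim_{t\to1-}X^*_t=\hat x\quad a.s.$$

*With $X^*_1:=\hat x$, the process $X^*$ is a semimartingale on $[0,1]$, and*

$$\lim_{F\to\infty}\mathbb E\sup_{0\le t\le1}|X^F_t-X^*_t|=0.$$

**Proof**

Write $X^\infty=X^*$ and $g_\infty=g$. By (4) and (7), uniformly in $F\in[F_0,\infty]$,

$$\mathbb E|g_F(s,X^F_s)|\le C(1-s)^{-1/2},\qquad\mathbb E\lambda(X^F_s)\le C.$$

Thus the drift in (9) is a.s. absolutely integrable on $[0,1)$, and $L^{X^*}$ is an $L^2$-bounded martingale. Hence $X^*$ converges a.s. and extends to a semimartingale on $[0,1]$. Its limit is $\hat x$ by (7). The same bounds and Doob's inequality give

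$$\mathbb E\sup_{T\le t\le1}|X^F_t-X^F_T|\le C\sqrt{1-T},\qquad F_0\le F\le\infty.\tag{10}$$

Fix $T<1$. By (2), the monotonicity of $g_F$, and dominated convergence,

$$\sup_{t\le T}\mathbb E|X^F_t-X^*_t|\le\mathbb E\int_0^T|g_F-g|(s,X^*_s)ds\longrightarrow0.$$

By (5), the drifts then converge in $L^1(ds\otimes\mathbb P)$ on $[0,T]$. Also,

$$\mathbb E\sup_{t\le T}|L^{X^F}_t-L^{X^*}_t|^2\le4pM_2\int_0^T\mathbb E|X^F_s-X^*_s|ds\longrightarrow0.$$

So $\mathbb E\sup_{t\le T}|X^F_t-X^*_t|\to0$, and (10) completes the proof. □

**Remark 1** For $p=0$ and $\mu=M_1<\infty$, $X^*$ is the OU bridge of [1]. The proof there applies martingale convergence to $X^*_t-\mathbb EX^*_t$. That process is not a martingale, because its variance is positive and then returns to zero. The proof above uses $L^{X^*}$ instead.

**Proposition 4** *Let $\gamma\in(0,1)\setminus\{1/2\}$. If*

$$\int_0^1z^{1/\gamma}\nu(dz)<\infty,\tag{11}$$

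*which is automatic for $\gamma<1/2$, then $X^*_t-\hat x=o((1-t)^\gamma)$ a.s. If (11) fails and $\lambda(\hat x)>0$, then $\limsup_{t\to1-}(1-t)^{-\gamma}|X^*_t-\hat x|=\infty$ a.s.*

**Proof**

The path of $X^*$ is bounded. Variation of constants and (4) therefore give, a.s. as $t\to1-$,

$$X^*_t-\hat x=(1-t)\int_0^t\frac{dL^{X^*}_s}{1-s}+O\Big((1-t)\log\frac1{1-t}\Big).\tag{12}$$

Under (11), we claim that

$$\int\!\!\int_0^1\min\{z^2s^{-2\gamma},zs^{-\gamma}\}\,ds\,\nu(dz)<\infty.$$

Indeed, the inner integral is at most $Cz^2$ if $\gamma<1/2$. If $\gamma>1/2$, it is at most $Cz^{1/\gamma}$ for $z\le1$ and at most $Cz$ for $z>1$.

Split the jumps of $U_t:=\int_0^t(1-s)^{-\gamma}dL^{X^*}_s$ at $z=(1-s)^\gamma$. This writes $U$ as an $L^2$-bounded martingale plus an $L^1$-bounded one, so $U$ converges a.s. Kronecker's lemma gives $(1-t)^{1-\gamma}\int_0^t(1-s)^{\gamma-1}dU_s\to0$. With (12), this proves the first assertion.

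Now suppose that (11) fails and $\lambda(\hat x)>0$. For each integer $K\ge1$, the set

$$\{(z,w,s):z>K(1-s)^\gamma,\ w\le\lambda(\hat x)/2,\ s<1\}$$

has infinite intensity, but finite intensity before any $T<1$. It thus contains atoms of $N$ at times arbitrarily close to $1$. Since $\lambda(X^*_{s-})\to\lambda(\hat x)$, these atoms are eventually jumps of $X^*$. The upper limit is therefore at least $K/2$. □

### C. Energy Optimality

For a control that is admissible on $[0,t]$ for every $t<1$, define

$$\mathcal E_t(u):=\mathbb E\Big[\frac12\int_0^tu_s^2ds+\frac{(X_t-\hat x)^2}{2(1-t)}\Big]+\kappa\log(1-t).$$

The second term is the least energy needed to close the remaining gap in the absence of drift and noise. The third does not depend on $u$.

**Proposition 5** *The limit $\mathcal E(u):=\lim_{t\to1-}\mathcal E_t(u)$ exists in $(-\infty,\infty]$. It is finite for $u^*$, and*

$$\mathcal E(u)=\mathcal E(u^*)+\frac12\mathbb E\int_0^1\big(u_s+\partial_x\Phi(s,X_s)\big)^2ds.\tag{13}$$

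*Hence $u^*$ is its unique minimizer. If $\lambda(\hat x)>0$, no control admissible on $[0,1]$ achieves $X_1=\hat x$ a.s. If $\lambda(\hat x)=0$, then $u^*$ is such a control, and it uniquely minimizes $\mathbb E\int_0^1u^2$ among them.*

**Proof**

With $K_t:=(X_t-\hat x)/(1-t)$, Itô's formula gives

$$\frac{d\mathcal E_t}{dt}=\mathbb E\Big[\frac{(u_t+K_t)^2}2+K_tb(X_t)+\frac{M_2(\lambda(X_t)-\lambda(\hat x))}{2(1-t)}\Big].$$

For $u^*$ this is $O((1-t)^{-1/2})$ by (4) and (7). So $\mathcal E(u^*)$ exists and is finite.

For general $u$, let $D_t:=\mathbb E\int_0^t(u_s+\partial_x\Phi(s,X_s))^2ds$. Integrating (4) in $x$ gives

$$\Phi(t,x)=\Phi(t,\hat x)+\frac{(x-\hat x)^2}{2(1-t)}+O\big(|x-\hat x|+|x-\hat x|^2\big).$$

Insert this in (6) for both $u$ and $u^*$, subtract, and use (7). We obtain

$$\mathcal E_t(u)-\mathcal E_t(u^*)=\tfrac12D_t+O\big(\sqrt{1-t}\,(1+D_t)\big).$$

This proves (13), whether or not $D_1$ is finite. By Lemma 1, $D_1=0$ only for $u^*$.

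An admissible control with $X_1=\hat x$ satisfies $\frac12\mathbb E\int_0^1u^2\ge\Phi_F(0,x_0)$ for every $F$. By (8), this is impossible if $\kappa>0$. If $\kappa=0$, then (6) and Fatou's lemma give

$$\tfrac12\mathbb E\int_0^1u^2\ge\Phi(0,x_0)+\tfrac12D_1.$$

In that case $\Phi\ge0$, so (6) for $\Phi$ also gives $\frac12\mathbb E\int_0^1(u^*)^2\le\Phi(0,x_0)$. The last assertion follows. □

**Remark 2** If (11) holds for some $\gamma>1/2$, in particular if $M_1<\infty$, then (4) and Proposition 4 give $\int_0^1(u^*_t)^2dt<\infty$ a.s. When $\lambda(\hat x)>0$, the energy is thus a.s. finite but has infinite mean.

## IV. Exactness of the Affine Approximation

### A. A Necessary and Sufficient Condition

In this section $p>0$ and $\mu=M_1<\infty$. Put $m:=M_1+pM_2/2$. If $\lambda(x)$ is replaced by $1+px$, the Hamilton–Jacobi–Bellman (HJB) equation of (3) has a quadratic solution $\Phi^a_F$. Its derivative is $\partial_x\Phi_F^a=A^F_t(x-\ell_t)$, where

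$$\frac1{A^F_t}=\frac{e^{2R(1-t)}}F+\int_0^{1-t}e^{2Rs}ds,\qquad\ell_t=\hat xe^{R(1-t)}-m\int_0^{1-t}e^{Rs}ds.$$

Write $A:=A^\infty$. We have $A'=A^2+2RA$ and $\ell'=m-R\ell$.

The feedback proposed in [1] is $-A_t(x-\ell_t)$. Let $X^a$ solve (1) with this feedback. This is equation (39) of [1], except that substituting the feedback gives $r+A_t$ in the drift where $R+A_t$ is printed. The path without jumps solves

$$\xi_t'=-r\xi_t-A_t(\xi_t-\ell_t),\qquad\xi_0=x_0.\tag{14}$$

**Proposition 6** *Let $p>0$ and $\mu=M_1<\infty$. Then $X^a=X^*$ a.s. if and only if*

$$\xi_t\ge-1/p\quad\text{for all }0\le t<1.\tag{15}$$

*Condition (15) fails whenever $\hat x\le-1/p$.*

**Proof**

*Behavior near the terminal time.* Let $\bar\tau_t:=1-t+1/F$. Uniformly in $F\in[F_0,\infty]$, we have $A^F=1/\bar\tau+O(1)$ and $A^F(\ell-\hat x)=O(1)$. So a solution $\xi^F$ of the ODE in (14), with $A^F$ in place of $A$ and a given initial value, is bounded and satisfies

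$$|\xi^F_t-\hat x|\le C\bar\tau_t(1+|\log\bar\tau_t|).\tag{16}$$

In particular $\xi_t\to\hat x$, and (15) fails if $\hat x<x_*$. If $\hat x=x_*$, then

$$(1-t)\frac d{dt}\frac{\xi_t-\hat x}{1-t}\longrightarrow-pM_1\hat x-m=-\frac{pM_2}2<0.$$

Hence $(\xi_t-\hat x)/(1-t)\to-\infty$, and (15) fails again.

*Sufficiency.* Assume (15), so that $\hat x>x_*$. Start $\xi^F$ from $x_0+\eta$ with $\eta>0$. By (16) and continuous dependence, $\xi^F\ge x_*$ on $[0,1]$ for all large $F$. Fix such an $F$ and put $\Delta:=\Phi^a_F-\Phi_F$.

Run (1) from $X_t=x\ge\xi^F_t$ with the feedback $-\partial_x\Phi^a_F$. Since the jumps are positive,

$$X_s-\xi^F_s\ge(x-\xi^F_t)\exp\Big(-\int_t^s(r+A^F)\Big)\ge0.\tag{17}$$

Thus $\lambda(X)=1+pX$ along the path. By Itô's formula, the expected cost incurred after time $s$ is $\mathbb E\Phi^a_F(s,X_s)$. Comparing with (6) gives

$$\mathbb E\Delta(s,X_s)=\frac12\int_s^1\mathbb E\big(\partial_x\Delta(v,X_v)\big)^2dv.\tag{18}$$

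In particular, $\Delta(t,x)\ge0$ whenever $x\ge\xi^F_t$.

Now let $x>\xi^F_t$. Then (17) gives $X_s-\xi^F_s\ge c\langle X_s\rangle$ for some $c>0$. By Proposition 1(i), $|\partial_x\Delta|\le C\langle x\rangle$, and $\Delta-\alpha x^2/2$ is concave in $x$ for large $\alpha$. Taking also $\alpha\ge C/c$, we obtain

$$0\le\Delta\Big(s,X_s-\frac{\partial_x\Delta(s,X_s)}\alpha\Big)\le\Delta(s,X_s)-\frac{(\partial_x\Delta(s,X_s))^2}{2\alpha}.$$

With (18), Gronwall's inequality gives $\Delta(t,x)=0$.

Letting $F\to\infty$ and then $\eta\to0$ shows that $\partial_x\Phi(t,x)=A_t(x-\ell_t)$ for $x>\xi_t$. By continuity this also holds at $x=\xi_t$. Since $X^a\ge\xi$, the process $X^a$ solves (9), and so it equals $X^*$.

*Necessity.* Suppose that $X^a=X^*$ and $\xi_t<x_*$ for some $t<1$. Let $S$ be the sum of $z$ over the atoms of $N$ up to time $t$ with $w\le\lambda(1+\max_{[0,t]}\xi)$. On $\{S<1\}$ we have $0\le X^a-\xi\le S$ on $[0,t]$. As the value of a driftless subordinator, $S$ is arbitrarily small with positive probability.

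Hence, with positive probability, the path stays below $x_*$ on a time interval. Fix such a path $y$. It has no jumps there, and

$$u:=y'+ry=-A(y-\ell)=-\partial_x\Phi(\cdot,y).$$

Every $C^1$ curve below $x_*$ is a deterministic controlled path. So (6) for $\Phi$ shows that $y$ minimizes $\int(y'+ry)^2$ among such curves with the same end points. The Euler–Lagrange equation is $u'=ru$, that is, $y''=r^2y$.

Substituting $u=-A(y-\ell)$ in $u'=ru$ gives

$$pM_1(2y-\ell)=-m.\tag{19}$$

Therefore $2y'=m-R\ell$ and $y''=-Ry'$. Since $y<0$, this is compatible with $y''=r^2y$ only if $R^2=r^2$. As $R<r$, we get $R=-r$ and $y'=ry$. Then $r(2y-\ell)=m>0$, which contradicts (19). □

### B. Application to Streamflow Regulation

For fixed $r,\nu,x_0,\hat x$, the bound (16) is uniform in $p\in(0,1]$. So (15) holds for all sufficiently small $p$, as anticipated in Remark 3 of [1].

An explicit sufficient condition is

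$$x_0\ge-1/p,\qquad\hat x\ge0,\qquad pm\le r.\tag{20}$$

Indeed, (20) gives $R>0$ and $A_t\ell_t\ge-2m/(e^{R(1-t)}+1)\ge-m$. Hence

$$(\xi-x_*)'+(r+A)(\xi-x_*)=(r+A)/p+A\ell\ge0,$$

which implies (15).

The Gono River calibration in [1] has $r=15.8$, $p=0.14$, $\hat x\in\{4,8\}$ and $\nu(dz)=3.23e^{-0.031z}z^{-1.87}dz$. Gamma integrals give $M_1\approx36.7$ and $M_2\approx154$, so $pm\approx6.6<r$. For these parameters, the affine feedback generates the exact SE bridge from every nonnegative initial discharge.

## V. Conclusion

For positive jumps with a finite second moment, the penalized SE problem produces a bridge for every $p\ge0$ and every target. Convexity of the transformed value function replaces the quadratic formula used in the OU case. It also identifies, for subordinator noise, exactly when the affine feedback remains optimal. We have not treated the pinning exponent $1/2$, an additional Brownian term, or several dimensions.

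## Appendix: Proof of Proposition 1

Let

$$\mathcal J\varphi(x):=\int\big(\varphi(x+z)-\varphi(x)-z\varphi'(x)\big)\nu(dz),\qquad H(x):=\int_0^xb.$$

Jumps start and end in $(x_*,\infty)$, where $H''=-R$. Hence $\lambda\mathcal JH=-RM_2\lambda/2$, and the HJB equation for $\Psi=\Phi_F-H$ is formally

$$\partial_t\Psi-\tfrac12(\partial_x\Psi)^2+\lambda\mathcal J\Psi+f=0,\qquad f:=\tfrac12b^2-\tfrac12RM_2\lambda.$$

We construct $\Psi$ by a splitting scheme with step $\delta=1/n$ and identify it at the end. Primes denote right derivatives.

**Step 1: The two operators.** For convex $\varphi$, let

$$Q\varphi(x):=\min_y\{\varphi(y)+(x-y)^2/(2\delta)\}$$

be its Moreau envelope. This function is convex, and $q:=(Q\varphi)'$ is $1/\delta$-Lipschitz. The minimizer $y=x-\delta q(x)$ is nondecreasing in $x$, and $q(x)\in\partial\varphi(y)$. The subgradient inequalities at $y$ and at $x$ give

$$\tfrac\delta2q^2\le\varphi-Q\varphi\le\tfrac\delta2(\varphi')^2.\tag{21}$$

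Next, let $Z^x$ be the value at time $\delta$ of the solution of $dZ=dL^Z$ started at $x$, and put $P\varphi(x):=\mathbb E\varphi(Z^x)$.

Suppose that $p>0$. For $x\le x_*$ we have $Z^x=x$. For $x\ge x_*$, the process $Z-x_*$ is a continuous-state branching process; see [13, Section 1] and [15, Chapter 3]. Precisely, with $\psi(\theta):=\int(e^{-\theta z}-1+\theta z)\nu(dz)$,

$$\mathbb Ee^{-\theta(Z^x-x_*)}=e^{-(x-x_*)\vartheta_\delta(\theta)},\qquad\partial_t\vartheta_t=-p\psi(\vartheta_t),\quad\vartheta_0(\theta)=\theta.$$

We may therefore realize $Z^x=x_*+\Sigma_{x-x_*}$, where $\Sigma$ is a subordinator with Laplace exponent $\vartheta_\delta$. Let $d$ be its drift and $\Pi$ its Lévy measure.

Take $I$ independent of $\Sigma$, with an atom of mass $d$ at zero and density $\Pi((y,\infty))$ for $y>0$. This is a probability law because $\mathbb E\Sigma_1=1$, and $\mathbb Ee^{-\theta I}=\vartheta_\delta(\theta)/\theta$. If $p=0$, put $Z^x=x+Z^0$ and $I=0$. In both cases,

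$$\mathbb EZ^x=x,\quad\operatorname{Var}Z^x=\delta M_2\lambda(x),\quad\mathbb EI=\tfrac12\delta pM_2,\quad\mathbb E(I\wedge\sigma)\le2p\delta\omega(\sigma).\tag{22}$$

For the last bound, use $\vartheta_\delta(\theta)\ge\theta-\delta p\psi(\theta)$ to get

$$\mathbb E(I\wedge\sigma)\le2\sigma\mathbb E(1-e^{-I/\sigma})\le2p\delta\sigma^2\psi(1/\sigma)\le2p\delta\omega(\sigma).$$

If $\varphi'$ is Lipschitz, Dynkin's formula for $\Sigma$ gives

$$(P\varphi)'(x)=\mathbb E\varphi'(Y^x),\qquad Y^x:=Z^x+I\mathbf 1_{\{x\ge x_*\}}.\tag{23}$$

For $p=0$ this is immediate. Since $Y^x$ is nondecreasing in $x$, the operator $P$ preserves convexity of such functions.

**Step 2: Convexity.** Put $\rho:=\max\{R,0\}$ and define, for $0\le k<n$,

$$\varphi_0:=\frac F2(x-\hat x)^2-H,\qquad\varphi_{k+1}:=PQ\varphi_k+\delta f_\delta,\qquad f_\delta:=\frac{b^2}2-\frac{RM_2\lambda}{2(1+\delta\rho)}.$$

Write $q_k:=(Q\varphi_k)'$. Call $\varphi$ *$c$-convex* if $\varphi-cx^2/2$ is convex. We claim that every $\varphi_k$ is $\rho$-convex. This holds for $k=0$ because $F+R\ge\rho$.

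The function $b^2/2$ has second derivative $r^2$ below $x_*$ and $R^2$ above it. At $x_*$, its derivative jumps by $b(x_*)p\mu=r\mu\ge0$. It is therefore $\rho^2$-convex.

If $\varphi_k$ is $\rho$-convex, then $Q\varphi_k$ is $\rho_\delta$-convex with $\rho_\delta:=\rho/(1+\delta\rho)$. By (22),

$$\varphi_{k+1}=P\Big(Q\varphi_k-\frac{\rho_\delta x^2}2\Big)+\frac{\rho_\delta x^2}2+\frac{\delta b^2}2+\frac{\delta M_2(\rho-R)}{2(1+\delta\rho)}\lambda.$$

The first and last terms are convex, and $\rho_\delta+\delta\rho^2\ge\rho$. The claim follows.

**Step 3: The gradient bound.** Take a convex nondecreasing $C^2$ function $h$ with $h(y)=1$ for $y\le0$ and $h(y)=y$ for $y\ge2$. Put $h_\pm(x):=h(\pm(x-\hat x))$. The functions $\lambda\mathcal Jh_\pm$ are bounded, because $\mathcal Jh_\pm$ is bounded and vanishes on $[\hat x+2,\infty)$. By Itô's formula and (22),

$$\mathbb Eh_\pm(Y^x)\le h_\pm(x)+C\delta.$$

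Let $s_k:=\varepsilon+k\delta$. We prove by induction that

$$\pm\big(s_k\varphi_k'(x)-(x-\hat x)\big)\le c_kh_\pm(x),\qquad c_k\le Cs_k,\tag{24}$$

with $C$ independent of $F$ and $\delta$. By one-sided limits, (24) extends to all subgradients.

For $k=0$, the expression in parentheses equals $\varepsilon(R\hat x-\mu-\mu\max\{-1-px,0\})$. So we can take $c_0=C\varepsilon$.

Assume (24) at step $k$. With $y=x-\delta q_k(x)$, we have

$$G(x):=s_{k+1}q_k(x)-(x-\hat x)=s_kq_k(x)-(y-\hat x),$$

and hence $\pm G(x)\le c_kh_\pm(y)$. Suppose that $G(x)>0$. Then either $y\le\hat x$, or $q_k(x)>0$ and so $y<x$. In both cases $h_+(y)\le h_+(x)$. The case $G(x)<0$ is symmetric, so $\pm G\le c_kh_\pm$.

By (22) and (23),

$$s_{k+1}\varphi_{k+1}'(x)-(x-\hat x)=\mathbb EG(Y^x)+\tfrac12\delta M_2\lambda'(x)+\delta s_{k+1}f_\delta'(x).$$

Since $bb'$ is nondecreasing with linear growth, $\pm f_\delta'\le Ch_\pm$. We can thus take $c_{k+1}=(1+C\delta)c_k+C\delta$, which proves (24). We also obtain $|q_k(x)|\le C\langle x\rangle/s_k$.

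**Step 4: The modulus of the gradient.** Say that $q$ has property $\mathcal P(\sigma)$ if

$$\sigma(q(x')-q(x))\le(1+\Lambda\sigma)(x'-x)+\Lambda\sigma\omega(\sigma)\quad\text{for all }x<x'.$$

Suppose that $|q_k|\le C_0\langle x\rangle$ and that $q_k$ has $\mathcal P(\sigma)$ with $\sigma\le1/\Lambda\le1$. We show that $q_{k+1}$ has $\mathcal P(\sigma+\delta)$, provided that $\Lambda$ is large in terms of $C_0$.

First we claim that, with $C_1$ depending on $C_0$ but not on $\Lambda$,

$$\sigma(\varphi'_{k+1}(x')-\varphi'_{k+1}(x))\le(1+\Lambda\sigma)(x'-x)+\Lambda\sigma\omega(\sigma)+C_1\delta\omega(\sigma)(1+x'-x).\tag{25}$$

The term $\delta f_\delta$ contributes at most $C\sigma\delta(1+x'-x)$. Unless $x<x_*\le x'$, we have $\mathbb E(Y^{x'}-Y^x)=x'-x$, and (25) follows from (23).

If $x<x_*\le x'$, apply $\mathcal P(\sigma)$ between $x$ and $Z^{x'}+I\wedge\sigma$. Use the growth bound between $Z^{x'}+I\wedge\sigma$ and $Z^{x'}+I$. The additional cost is at most

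$$2\mathbb E(I\wedge\sigma)+C\sigma\,\mathbb E\big[(1+Z^{x'}-x_*+I)\mathbf 1_{\{I>\sigma\}}\big].$$

This is at most $C\delta\omega(\sigma)(1+x'-x)$, by independence, (22), and $\sigma\mathbb P(I>\sigma)\le\mathbb E(I\wedge\sigma)$. So (25) holds.

Take $\Lambda\ge C_1\max\{1,\omega(1)\}$. The right side of (25) is then at most

$$(1+\Lambda(\sigma+\delta))(x'-x)+\Lambda(\sigma+\delta)\omega(\sigma+\delta).$$

This bound extends to subgradients at any two points $y\le y'$. Apply it at the minimizers defining $Q\varphi_{k+1}(x)$ and $Q\varphi_{k+1}(x')$. They satisfy

$$0\le y'-y=x'-x-\delta\big(q_{k+1}(x')-q_{k+1}(x)\big)\le x'-x,$$

and $\mathcal P(\sigma+\delta)$ follows.

Every $q_k$ has $\mathcal P(\delta)$, and $q_0$ has $\mathcal P(\sigma)$ for all $\sigma\le1/(F+r)$. Induction gives, for multiples $\sigma\le1/\Lambda$ of $\delta$,

$$q_k(x')-q_k(x)\le2(x'-x)/\sigma+\Lambda\omega(\sigma)\tag{26}$$

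in each of two cases:

- For all $k\le n$, with $\Lambda\ge F+r$ depending on $F$.
- For $k\delta\ge1-T$, with $\Lambda\ge2/(1-T)$ independent of $F$. Here the induction starts at index $k-\sigma/\delta+1$, so that $C_0\le C/(1-T)$ throughout.

**Step 5: Passage to the limit.** Fix $F$; constants may now depend on it. Let $\varphi^\eta(x):=\int\varphi(x+y)\zeta(y)dy$, where $\zeta\le2/\eta$ is a smooth probability density supported in $[0,\eta]$.

Write $\varphi=Q\varphi_k$. For small $\eta$ and $\delta\le\sqrt\eta$, (26) gives

$$\sup_x\big(\varphi'(x+\eta)-\varphi'(x)\big)\le o_\eta:=2\sqrt\eta+\Lambda\omega(2\sqrt\eta).$$

For fixed $\eta$, the second and third derivatives of $\varphi^\eta$ are therefore uniformly bounded. So $\mathcal J\varphi^\eta$ is bounded and Lipschitz. Itô's formula then gives, locally uniformly in $x$,

$$P(\varphi^\eta)-\varphi^\eta=\delta\lambda\mathcal J\varphi^\eta+O_\eta(\delta^{3/2}).$$

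To interchange $P$ and mollification, note that (23) gives

$$\mathbb E\varphi(Z^{x+y})-\mathbb E\varphi(Z^x+y)=\int_0^y\mathbb E\big[\varphi'(Y^{x+v}+y-v)-\varphi'(Z^{x+v}+y-v)\big]dv.$$

The integrand is nonnegative. Moreover, for every $a$,

$$\int_a^{a+\eta}(\varphi'(c+I)-\varphi'(c))dc=\int_a^{a+I}(\varphi'(c+\eta)-\varphi'(c))dc\le Io_\eta.$$

Integration against $\zeta$ thus yields $0\le(P\varphi)^\eta-P(\varphi^\eta)\le2o_\eta\mathbb EI$. Altogether,

$$\frac{\varphi^\eta_{k+1}-\varphi^\eta_k}\delta=-\Big(\frac{\varphi_k-Q\varphi_k}\delta\Big)^\eta+\lambda\mathcal J(Q\varphi_k)^\eta+f_\delta^\eta+O(o_\eta)+O_\eta(\sqrt\delta).\tag{27}$$

By (21) and (24), the right side is locally bounded for fixed $\eta$, and $\varphi_k^\eta-\varphi_k=O(\eta)$ locally. The functions $(1-k\delta,x)\mapsto\varphi_k(x)$, interpolated linearly in time, are therefore locally equicontinuous. A subsequence converges locally uniformly to a continuous function $\Psi$ that is convex in $x$ and has $\Psi(1,\cdot)=\varphi_0$.

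Inequality (26) passes to the limit at points of differentiability. It bounds each jump of $\partial_x\Psi$ by $\Lambda\omega(\sigma)$ for all small $\sigma$, so there are no jumps. By convexity, $W:=\partial_x\Psi$ is continuous, and both $\varphi_k'$ and $q_k$ converge to it locally uniformly. By (24) and (26), $W$ has properties (i) and (ii).

Sum (27) over $k$ and let $\delta\to0$. The first term on the right converges by (21). The nonlocal term converges because the mollified second derivatives converge boundedly. We obtain, for all $x$ and $t<t'$,

$$\Big|\Psi^\eta(t',x)-\Psi^\eta(t,x)+\int_t^{t'}\big(\lambda\mathcal J\Psi^\eta-\tfrac12W^2+f\big)(s,x)ds\Big|\le Co_\eta\langle x\rangle(t'-t).\tag{28}$$

**Step 6: Verification.** Let $X$ solve (1) from $(t,x)$ with an admissible $u$, and first take $t'<1$. Apply Itô's formula to $\sigma^{-1}\int_s^{s+\sigma}\Psi^\eta(v,X_s)dv$. By (28), the nonlocal terms cancel. The remaining integrands are bounded by $C(\langle X\rangle^2+u^2)$. Letting $\sigma\to0$ and then $\eta\to0$ gives

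$$\mathbb E\Psi(t',X_{t'})-\Psi(t,x)=\mathbb E\int_t^{t'}\big((b+u)W+\tfrac12W^2-f\big)ds.$$

The case $t'=1$ follows by continuity. Likewise, $\lambda\mathcal JH^\eta=f-b^2/2$ gives

$$\mathbb EH(X_{t'})-H(x)=\mathbb E\int_t^{t'}\big((b+u)b+f-\tfrac12b^2\big)ds.$$

The two integrands add up to $u(W+b)+\frac12(W+b)^2$. This is (6) for the function $\Psi+H$, whose terminal value is $F(x-\hat x)^2/2$.

By Lemma 1, the feedback $u=-(W+b)$ has a unique closed-loop solution and is admissible. By (6), it is the unique optimal control and $\Psi+H=\Phi_F$. Thus $g_F=W$, and the proof is complete. □
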